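# Confidence intervals for single-index extreme conditional quantiles: the one-dimensional exponent almost everywhere, for every covariate density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a conditional quantile of level $\alpha=\alpha_n$, possibly extreme, that depends on a covariate of fixed dimension $p$ through an unknown linear index. The link is Hölder of order $s\le1$, the conditional survival function is not flat around the quantile, and the constants in these two conditions are known. In a first part, nearest neighbor order statistics are combined into a band with simultaneous finite sample coverage. Suppose that the covariate has a density and that $n\alpha$ grows faster than every power of $\ln n$. Then, at almost every point, the length of the band is at most $(n\alpha)^{-s/(2s+1)+o(1)}$ with probability tending to one. This is the one-dimensional exponent, and it is optimal. Nothing is assumed on the density, and the index need not be identifiable. In a second part, we show that there is almost no room in this result. For some covariate distributions of dimension arbitrarily close to $p$, every valid interval is, at every point of the support, at least as long as in a problem of dimension nearly $(p+1)/2$. The same holds on average for some uniform distributions on open sets.

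**Keywords:** Extreme conditional quantiles, confidence band, dimension reduction, Nikodym sets.

## 1 Introduction

Assessing a risk often means bounding a high quantile of a response $Y$, such as a pollution level, when a vector $X\in\mathbb R^p$ of explanatory variables takes a given value $x_0$. Write
$$S(y\mid x)=\mathbb P(Y>y\mid X=x),\qquad Q(\alpha\mid x)=\inf\{y;\ S(y\mid x)\le\alpha\}.$$
Among $n$ independent copies of $(X,Y)$, only about $\nu:=n\alpha$ exceed their conditional quantile. If $Q(\alpha\mid\cdot)$ is Hölder of order $s$, the usual nonparametric accuracy is $\nu^{-s/(2s+p)}$, which is of little use unless $p$ is small.

Gardes [8] builds a confidence interval for $Q(\alpha\mid x_0)$ from the order statistics of the nearest neighbors of $x_0$. An attraction of this method is that the density of $X$, although assumed to exist, is never estimated. For large $p$, he supposes as in [7] that the tail depends on $X$ through a single index, typically $b_0^\top X$, and he selects the neighbors along an estimate of $b_0$. This last step is supported by simulations, and confidence bands are left open. The underlying question is whether one can obtain guaranteed coverage and the one-dimensional accuracy $\nu^{-s/(2s+1)}$ while knowing neither $b_0$ nor anything about the density. Two lines of work bear on it.

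The first estimates the direction; see [7], Xu et al. [18] and Aghbalou et al. [1]. It requires an identifiable index and conditions on the distribution $P_X$ of $X$.

The second is structural adaptation, which compares estimators computed along different directions. The pointwise rate $(\ln n/n)^{s/(2s+1)}$ is obtained by Goldenshluger and Lepski [9] in Gaussian white noise. Lepski and Serdyukova [12] obtain it in regression, for $p=2$ and a density bounded away from zero. Serdyukova [16] gives further lower bounds and a recent account. In these works, an unknown direction costs a logarithm.

For a general density there is a geometric obstacle. The neighbors of $x_0$ along a unit vector $b$ lie in a slab
$$N_b(x_0,h):=\{x;\ |b^\top(x-x_0)|\le h\}.$$
If a single one of these slabs is nearly empty, the quantile can be raised on it without being detected, and every valid interval must be long. Lebesgue's density theorem does not prevent this. By the constructions of Nikodym [13] and Falconer [6], there is a compact set of positive volume each point of which lies on a hyperplane that misses the rest of the set.

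Our first contribution is to show that a density is nevertheless enough. We construct a band that is valid for every $P_X$ and attains the one-dimensional exponent at almost every point as soon as $P_X$ is absolutely continuous. The key is a differentiation theorem: once thin strips are averaged over a range of lengths, Lebesgue's theorem holds in all directions at once.

Our second contribution is to show that this conclusion fails by a power of $\nu$ for some distributions of dimension arbitrarily close to $p$. It also fails for some bounded densities if the length is averaged over $x_0$. Both facts come from an explicit compact set of nearly full dimension that, like a sphere, moves away quadratically from a hyperplane through each of its points.

Section 2 defines the band and states the statistical results. Section 3 presents the geometric results behind them, and Section 4 discusses their limits. Section 5 contains the proofs.

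## 2 Confidence interval construction

### 2.1 Model and definition

Fix $p\ge2$, $s\in(0,1]$, $c\in(0,1/3]$ and a coverage probability $\gamma\in(1/2,1)$. The level $\alpha\in(0,1/2]$ and the constants $L\ge1$ and $\tau\ge0$ may depend on $n$. Let $\mathcal M$ be the set of conditional distributions for which each $S(\cdot\mid x)$ is continuous and $\theta:=Q(\alpha\mid\cdot)$ satisfies the following conditions.

**(A1)** There is a unit vector $b_0$ such that, for all $x,x'\in\mathbb R^p$,
$$|\theta(x)-\theta(x')|\le L|b_0^\top(x-x')|^s+\tau .$$

**(A2)** For all $x\in\mathbb R^p$ and $u\in[0,1]$,
$$S(\theta(x)+u\mid x)\le\alpha(1-cu),\qquad S(\theta(x)-u\mid x)\ge\alpha(1+cu).$$

The exact single-index model corresponds to $\tau=0$. A positive $\tau$ allows for the Tail Conditional Independence condition of [7, 8], under which $S(y\mid x)$ is only equivalent, as $y\to\infty$, to a function of $y$ and $b_0^\top x$. Indeed, suppose that $\vartheta$ is Hölder with constants $(s,L)$ and that $|S(\vartheta(b_0^\top x)\mid x)/\alpha-1|\le\zeta<c$ for all $x$. Then (A2) gives (A1) with $\tau=2\zeta/c$.

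For heavy tails the conditions are applied to $\ln Y$. A Pareto response with a bounded Hölder tail index $\xi(b_0^\top x)$ then satisfies them with $L$ of order $\ln(1/\alpha)$. The nonlinear indices used in [8] are functions of a linear form in the squared coordinates of $X$. They can be treated by squaring the coordinates, which preserves absolute continuity.

We now define the band. Let $\mathbb B_n$ be the centered ball of radius $n$. Split the sample into two halves, and then ignore the observations with $X_i\notin\mathbb B_n$. Let $\mathcal B$ be a net of the unit sphere with mesh $n^{-1-1/s}/2$ and $|\mathcal B|\le(6n^{1+1/s})^p$. Put
$$\lambda:=\ln\frac{4n^2|\mathcal B|^2}{1-\gamma},\qquad \Delta_k:=\frac2c\Big(\frac{\lambda}{k\alpha}\Big)^{1/2},\qquad \tau':=\tau+\frac Ln .$$
An integer $k\in\{1,\dots,n\}$ is *admissible* if $\Delta_k\le1$. For a set $I$ of indices and a function $g$, let $\widehat Q_I(g)$ be the $\lceil\alpha|I|\rceil$-th largest of the values $Y_i-g(X_i)$, $i\in I$.

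**Step 1: one band for each direction.** For $b\in\mathcal B$, order the first half of the sample by $b^\top X_i$, breaking ties by index. A *run* is a set $I$ of consecutive observations of admissible size. Let
$$r_{b,I}(x):=\Delta_{|I|}+\tau'+L\max_{i\in I}|b^\top(x-X_i)|^s,$$
$$l_b:=\max_I\{\widehat Q_I(0)-r_{b,I}\},\qquad u_b:=\min_I\{\widehat Q_I(0)+r_{b,I}\},$$
where $I$ ranges over the runs. If there is no run, the procedure returns $\mathbb R$ at every point.

**Step 2: comparison of the directions.** For $b,b'\in\mathcal B$ and admissible $k$, let $I$ index the observations of the second half that fall in
$$A(b,b',k):=\{x\in\mathbb B_n;\ l_{b'}(x)-u_b(x)\ge3\Delta_k\}.$$
If $|I|\ge k$, discard $b$ when $\widehat Q_I(u_b)>\Delta_k$, and discard $b'$ when $\widehat Q_I(l_{b'})<-\Delta_k$. This is a tournament of tests in the manner of Birgé [3].

Let $\widehat{\mathcal B}$ be the set of directions that are never discarded. The band is
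$$\mathrm{CI}(x):=\Big[\min_{b\in\widehat{\mathcal B}}l_b(x),\ \max_{b\in\widehat{\mathcal B}}u_b(x)\Big]\qquad(x\in\mathbb B_n),\tag{1}$$
and $\mathrm{CI}(x):=\mathbb R$ outside $\mathbb B_n$. Its length is denoted by $|\mathrm{CI}(x)|$. An empty interval has length zero.

### 2.2 Main results

**Theorem 1.** *For every $n$, every $P_X$ and every conditional distribution in $\mathcal M$,*
$$\mathbb P\big[Q(\alpha\mid x)\in\mathrm{CI}(x)\text{ for all }x\in\mathbb R^p\big]\ge\gamma .$$

The asymptotic results assume that
$$\nu=n\alpha\to\infty\qquad\text{and}\qquad\ln(L\ln n)=o(\ln\nu).\tag{2}$$
This covers fixed levels, as well as $\alpha=n^{-a}$ with $a<1$ and $L$ of order $\ln n$.

Given $P_X$, a random interval is called *honest at $x_0$* if it contains $Q(\alpha\mid x_0)$ with probability at least $\gamma$ under every conditional distribution in $\mathcal M$. Such an interval may use the knowledge of $P_X$. Our lower bounds hold under the distribution $\mathbb P_0$ for which $Y$ is independent of $X$, with survival function $\min(1,\alpha e^{-y/2})$. Its conditional distribution belongs to $\mathcal M$.

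**Theorem 2.** *Assume (2), and assume that $X$ has a density. There is a set $\mathcal X_0$, depending only on $P_X$ and with $P_X(\mathcal X_0)=1$, such that the following holds for each $x_0\in\mathcal X_0$.*

*i) For every $\eta>0$, uniformly over the conditional distributions of $Y$,*
$$\mathbb P\Big[|\mathrm{CI}(x_0)|\le21\tau+\nu^{-\frac{s}{2s+1}+\eta}\Big]\to1 .$$

*ii) There is $c_0>0$ such that, for $n$ large, every interval that is honest at $x_0$ has length at least $c_0\nu^{-s/(2s+1)}$ with $\mathbb P_0$-probability at least $\gamma-1/2$.*

Thus, when $\tau\le\nu^{-s/(2s+1)}$, the best exponent at almost every point is $s/(2s+1)$, for every density and in every dimension. One procedure attains it for all densities. The density may be unbounded, and its support may have empty interior.

The next result shows that "absolutely continuous" cannot be weakened to "of nearly full dimension", and that "at almost every point" cannot be replaced by "on average".

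**Theorem 3.** *Let $\nu\to\infty$ and $1<\kappa<(p+1)/2$.*

*i) For every $t\in(0,p)$, there are a compactly supported $P_X$ and constants $C,c_0>0$ with the following properties. Every ball of radius $r$ has probability at most $Cr^t$. For $n$ large and every $x_0$ in the support, every interval that is honest at $x_0$ has length at least $c_0\nu^{-s/(2s+\kappa)}$ with $\mathbb P_0$-probability at least $\gamma-1/2$.*

*ii) There is a bounded open set $\Omega$ such that, if $X$ is uniform on $\Omega$ and $n$ is large, every jointly measurable family of intervals $I(x)$, honest at each $x\in\Omega$, satisfies*
$$\mathbb E_0\int|I(x)|\,P_X(dx)\ge\nu^{-s/(2s+\kappa)} .$$

Neither distribution depends on $n$. Both Theorems 2 and 3 apply to the second one, so that the optimal length at a typical point and the optimal mean length have different exponents.

## 3 Nearest neighbors along an unknown direction

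### 3.1 Covariates with a density

We start in the plane. For a function $g$ on $\mathbb R^2$, a slope $y$ and integers $1\le J\le T$, let
$$\mathcal A_y^{T,J}g(x):=\frac1J\sum_{i=1}^J\int_0^1\!\!\int_0^1 g\big(x+2^{-i}t\,(1,y)+2^{-T}w\,(0,1)\big)\,dt\,dw .$$
This is the mean of the averages of $g$ over $J$ strips issued from $x$. The strips share their slope and their thickness $2^{-T}$, and their lengths decrease geometrically.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $g\in L^2(\mathbb R^2)$,*
$$\Big\|\sup_{|y|\le1}\big|\mathcal A_y^{T,J}g-\mathcal A_0^{T,J}g\big|\Big\|_2\le C\,(T/J)^{1/2}\|g\|_2 .\tag{3}$$
*Moreover, let $\rho\in(0,1)$, $T_j:=\lceil(1+\rho)^j\rceil$ and $J_j:=\lceil\rho T_j\rceil$. For every bounded Borel function $g$ and almost every $x$,*
$$\sup_{|y|\le1}\big|\mathcal A_y^{T_j,J_j}g(x)-g(x)\big|\to0 .\tag{4}$$

For $J=1$, the factor $T^{1/2}$ is the logarithmic loss familiar from the work of Córdoba [5] on maximal averages over strips. The point of (3) is that this loss disappears when $J$ is a fixed fraction of $T$, however small.

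Call a point $x\in\mathbb R^p$ *$(h,\varepsilon)$-heavy* if
$$P_X\big(N_b(x,h)\cap B(x,2p)\big)\ge h^{1+\varepsilon}\quad\text{for every unit vector }b,$$
where $B(x,r)$ is the Euclidean ball.

**Proposition 1.** *Assume that $X$ has a density. For $P_X$-almost every $x_0$, every $\varepsilon>0$ and all sufficiently small $h$, the following holds.*

*i) The point $x_0$ is $(h,\varepsilon)$-heavy.*

*ii) Let $b,b'$ be unit vectors and let $A$ be a Borel set with $P_X(A)\le2h^{1+\varepsilon}$. There are vectors $a,a'$ of norm at most $2p$, with $|b^\top a|\le h$ and $|b'^\top a'|\le h$, such that $x_0+a$, $x_0+a'$ and $x_0+a+a'$ are $(h,\varepsilon)$-heavy and lie outside $A$.*

Part i) provides enough neighbors in all directions. The bound $h^{1+\varepsilon}$ cannot be replaced by a multiple of $h$: for the uniform distribution on the compact set mentioned in the introduction, each point has a slab of probability $o(h)$.

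Part ii) is used to show that two single-index functions that nearly agree outside $A$ also nearly agree at $x_0$. It plays the role of the commutation of kernels in [9].

### 3.2 Covariates of nearly full dimension

**Theorem 5.** *For every $\varepsilon\in(0,1)$, there are a compact set $K\subset\mathbb R^p$, a probability measure $\mu$ on $K$ and constants $C,c_1>0$ with two properties. Every ball of radius $r$ has $\mu$-measure at most $Cr^{p-\varepsilon}$. Through each $x\in K$ passes a hyperplane $H_x$ such that*
$$\operatorname{dist}(x',H_x)\ge c_1\|x'-x\|^2\quad\text{for all }x'\in K.\tag{5}$$

The points of $K$ within distance $h$ of $H_x$ lie within distance $C\sqrt h$ of $x$. They are therefore covered by $Ch^{-(p-1)/2}$ balls of radius $h$. If $b$ is normal to $H_x$, it follows that
$$\mu(N_b(x,h))\le Ch^{(p+1)/2-\varepsilon}\qquad(0<h\le1).\tag{6}$$

The closest earlier results concern the minimal distance problem in the plane. It asks how many points of the unit square can each carry a line that stays at distance $h$ from all the other points. Cohen et al. [4] prove the upper bound $h^{-3/2-\varepsilon}$. Pohoata [14], building on Hunter et al. [10], reaches $h^{-3/2+\varepsilon}$ by means of totally real number fields.

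The $h$-neighborhood of his configuration has area at most about $h^{1/2}$. That of $K$ has volume at least of order $h^\varepsilon$, at every scale, and this is what Theorem 3 requires. His exponent also follows from (6), by sampling from $\mu$ and deleting the points whose slab contains another point.

From [10, 14] we borrow the idea of using tangents to a parabola to produce a sum of squares. We implement it with ordinary digit expansions, in the spirit of Behrend [2] and Ruzsa [15]. The slope of $H_x$ is obtained by rearranging the digits of $x$.

## 4 Concluding remarks

Under (A1), (A2) and (2), the standing assumption of [8], that a density exists, suffices to remove the dimension from the exponent at almost every point. The band (1) establishes this possibility, but it is not a practical algorithm. It visits $n^{O(p/s)}$ directions, its coverage is conservative, and it uses $s$, $L$, $c$ and $\tau$. We report no numerical study, and we make no claim on the particular estimator of the index proposed in [8]. Two questions remain.

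1) The factor $\nu^\eta$ in Theorem 2 is not quantified further, and the sample size from which the bound applies depends on $x_0$ and on the density. We do not know the exact price of an unknown direction under the worst density.

2) With several indices, slabs are replaced by neighborhoods of subspaces of higher codimension. Our proof of Theorem 4 does not extend to them.

## 5 Proofs

The letter $C$ denotes constants that may change from line to line. Auxiliary notation is local to each proof.

### 5.1 Preliminary results

**Lemma 1.** *Assume (A2) and condition on the covariates. If $I$ is a fixed set of admissible size $k$, then $\mathbb P[|\widehat Q_I(\theta)|>\Delta_k]\le2e^{-\lambda}$.*

**Proof –** If $\widehat Q_I(\theta)>\Delta_k$, at least $k\alpha$ of the residuals $Y_i-\theta(X_i)$ exceed $\Delta_k$. They do so independently, each with probability at most $\alpha(1-c\Delta_k)$. If $\widehat Q_I(\theta)<-\Delta_k$, at most $k\alpha$ residuals exceed $-\Delta_k$, although each does so with probability at least $\alpha(1+c\Delta_k)$. By Chernoff's bounds, each event has probability at most $\exp(-c^2\Delta_k^2k\alpha/4)=e^{-\lambda}$. ∎

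**Lemma 2.** *Suppose that $h^s\le1/4$ and that, for some unit vector $b$,*
$$\nu h^{2s}P_X(N_b(x_0,h))\le(\gamma-1/2)^2/2 .$$
*Then every interval that is honest at $x_0$ has length at least $h^s$ with $\mathbb P_0$-probability at least $\gamma-1/2$.*

**Proof –** We use Le Cam's two-point argument. Let $a:=\mathbb P_0(Y>-1)=\alpha e^{1/2}<0.825$. For $t\in[0,1/4]$, multiply the density of $Y$ by $e^{t/2}$ on $(-1,\infty)$ and by $(1-ae^{t/2})/(1-a)>0$ elsewhere. The new survival function equals $\alpha e^{-(y-t)/2}$ for $y\ge-1$. Its quantile is thus $t$, and it satisfies (A2) because $c\le1/3$. Its chi-square divergence from the original distribution is
$$a(e^{t/2}-1)^2/(1-a)\le3\alpha t^2 .$$

Define $\mathbb P_1$ by using this distribution at $x$ with $t=(h-|b^\top(x-x_0)|)_+^s$. Condition (A1) holds with $L=1$ and $\tau=0$. The Kullback–Leibler divergence between the two samples is at most $3\nu h^{2s}P_X(N_b(x_0,h))$. By Pinsker's inequality, their total variation distance is at most $\gamma-1/2$. Under $\mathbb P_0$, an honest interval therefore contains $0$ with probability at least $\gamma$, and contains $h^s$ with probability at least $1/2$. ∎

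### 5.2 Proofs of the geometric results

**Proof of Theorem 4 –** We control the supremum by a Sobolev inequality in the parameter $y$, a classical device (see Stein [17]). The gain comes from grouping the terms that oscillate in $y$ at the same speed.

Let $(\xi,\zeta)$ be the Fourier variables. For $k\in\mathbb Z$, let $g_k$ be the part of $g\in L^2$ with frequencies $2^k\le|\zeta|<2^{k+1}$. The $i$-th average in $\mathcal A_y^{T,J}$, denoted by $\mathcal A_{y,i}$, has the Fourier multiplier
$$m\big(2^{-i}(\xi+y\zeta)\big)\,m(2^{-T}\zeta),\qquad m(\omega):=\int_0^1e^{\mathrm i\omega t}dt .$$
Here $|m(\omega)|\le\min(1,2/|\omega|)$, and both $m$ and $m'$ belong to $L^2(\mathbb R)$. For $\ell\in\mathbb Z$, set
$$F_\ell(x,y):=\frac1J\sum_{i=1}^J\mathcal A_{y,i}\,g_{i+\ell}(x),\qquad \sigma_\ell^2:=\frac{\min(1,4^{T-\ell})}{J^2}\sum_{i=1}^J\|g_{i+\ell}\|_2^2 .$$
The averaging kernels are in $L^2$ and depend continuously on $y$ in that space. Hence $F_\ell$ is continuous in $y$, and $\mathcal A_y^{T,J}g=\sum_\ell F_\ell(\cdot,y)$ pointwise.

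For fixed $y$, the $J$ terms of $F_\ell$ have disjoint frequency supports. On the support of the $i$-th term, $2^{-i}|\zeta|\in[2^\ell,2^{\ell+1})$ and $|m(2^{-T}\zeta)|\le\min(1,2^{T-\ell})$. Plancherel's identity in $x$, followed by the substitution $\omega=2^{-i}(\xi+y\zeta)$, gives
$$\int_{\mathbb R}\|F_\ell(\cdot,y)\|_2^2\,dy\le C2^{-\ell}\sigma_\ell^2,\qquad \int_{\mathbb R}\|\partial_yF_\ell(\cdot,y)\|_2^2\,dy\le C2^{\ell}\sigma_\ell^2 .$$
A function $F\in H^1(\mathbb R)$ satisfies
$$\sup|F|^2\le2\|F\|_2\|F'\|_2\qquad\text{and}\qquad\sup_{|y|\le1}|F(y)-F(0)|\le\|F'\|_2 .$$
Apply the first inequality to $F_\ell(x,\cdot)$ when $\ell\ge0$, and the second when $\ell<0$. After integration in $x$,
$$\Big\|\sup_{|y|\le1}|F_\ell(\cdot,y)-F_\ell(\cdot,0)|\Big\|_2\le C\min(1,2^{\ell/2})\,\sigma_\ell .$$

Let $V^{T,J}g$ be the supremum in (3), and put $w_\ell:=\min(2^{\ell/2},1,2^{T-\ell})$, so that $\sum_\ell w_\ell\le T+5$. Summing over $\ell$ and using the Cauchy–Schwarz inequality with the weights $w_\ell$, we obtain
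$$\|V^{T,J}g\|_2^2\le\frac{CT}{J^2}\sum_kW(k)\|g_k\|_2^2,\qquad W(k):=\sum_{i=1}^Jw_{k-i}.\tag{7}$$
Since $W(k)\le J$, this proves (3).

Statement (4) is local, so we may assume that $g$ has compact support. We always have $W(k)\le k_++3$, and $W(k)\le2$ when $k\ge2T$. The coefficient of $\|g_k\|_2^2$ in the sum of (7) over $j$ is therefore at most
$$\frac{C}{\rho^2}\Big(\sum_j\frac3{T_j}+\sum_{j:\,T_j>k/2}\frac{k_+}{T_j}\Big).$$
This is bounded uniformly in $k$, because $T_j$ grows geometrically. Thus $\sum_j\|V^{T_j,J_j}g\|_2^2<\infty$, and $V^{T_j,J_j}g\to0$ almost everywhere.

Finally, $\mathcal A_0^{T_j,J_j}g(x)$ is a Cesàro mean of averages over rectangles parallel to the axes, with a corner at $x$. By the strong differentiation theorem [11], for bounded $g$ and almost every $x$, such averages tend to $g(x)$ when both sides tend to zero. This gives (4). ∎

**Proof of Proposition 1 –** It suffices to treat a countable set of values of $\varepsilon$, hence a single one. Choose $\rho\in(0,1)$ such that
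$$(1+\rho)(1+(p-1)\rho)<1+\varepsilon,$$
and take $T_j,J_j$ as in Theorem 4.

For a bounded Borel function $g$ on $\mathbb R^p$, apply $\mathcal A_y^{T_j,J_j}$ in the coordinates $(u,v)$. Let $M_jg$ be the supremum of the result over $u\ne v$ and $|y|\le1$. It is a Borel function, since the supremum may be restricted to rational $y$. By (4) and Fubini's theorem, $M_jg\to g$ almost everywhere. Consequently, for any Borel functions $0\le g_j\le1$,
$$\limsup_jM_jg_j\le\limsup_jg_j\quad\text{almost everywhere}.\tag{8}$$
Indeed, with $\bar g_N:=\sup_{j\ge N}g_j$, the left side is at most $\lim_jM_j\bar g_N=\bar g_N$, and we let $N\to\infty$. By iteration, (8) also holds for every fixed power of $M_j$.

Given a unit vector $b$, choose $v$ maximizing $|b_v|$. Let $a_b$ be the sum, over $u\ne v$, of independent random displacements. The $u$-th one is drawn from the kernel of $\mathcal A_y^{T_j,J_j}$ in the coordinates $(u,v)$, with $y=-b_u/b_v$. Then
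$$\|a_b\|<2p,\qquad|b^\top a_b|\le p2^{-T_j},\qquad\mathbb E\,g(x+a_b)\le M_j^{p-1}g(x).$$
The coordinates $u\ne v$ of $a_b$ are independent, with densities at most $2^{J_j}$. Given them, the coordinate $v$ has density at most $2^{T_j}$. So $a_b$ has a density bounded by $\Lambda_j:=2^{T_j+(p-1)J_j}$.

For small $h$, let $j$ be the first integer with $p2^{-T_j}\le h$. As $T_j\le(1+\rho)T_{j-1}+1$, the choice of $\rho$ gives
$$\Lambda_jh^{1+\varepsilon}\to0\qquad(h\to0).\tag{9}$$

Let $f$ be a Borel density of $X$. For $\phi>0$, put
$$E:=\{f\ge\phi\},\qquad G_j:=\{x\in E;\ M_j^{p-1}\mathbb I_{E^c}(x)\le1/2\}.$$
If $x\in G_j$, then $x+a_b$ belongs to $E\cap N_b(x,h)\cap B(x,2p)$ with probability at least $1/2$. This set thus has volume at least $1/(2\Lambda_j)$, and $P_X$-measure at least $\phi/(2\Lambda_j)$. By (9), all the points of $G_j$ are $(h,\varepsilon)$-heavy when $h$ is small.

By (8), almost every point of $E$ lies in $G_j$ for all large $j$. This proves i) on $E$. Applying (8) again, now to $g_j=\mathbb I_{G_j^c}$, we find that for almost every $x_0\in E$,
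$$M_j^{p-1}\mathbb I_{G_j^c}(x_0)\to0\qquad\text{and}\qquad M_j^{2(p-1)}\mathbb I_{G_j^c}(x_0)\to0 .$$
Take $a=a_b$ and $a'=a_{b'}$ independent. Each of the three points in ii) lies in $G_j$ with probability tending to one, uniformly in $b$ and $b'$. Each has a density at most $\Lambda_j$, and so lies in $A\cap E$ with probability at most $2\Lambda_jh^{1+\varepsilon}/\phi\to0$. For small $h$, all three therefore belong to $G_j\setminus A$ with positive probability. This proves ii) on $E$. Letting $\phi$ run through $1,1/2,1/3,\dots$ completes the proof. ∎

**Proof of Theorem 5 –** Put $m=p-1$, and write the points of $\mathbb R^p$ as $(x,z)\in\mathbb R^m\times\mathbb R$. Choose an integer $d\ge4$, and then an integer base $q$ that is large in terms of $m$ and $d$.

*The set.* Consider the indices $u=(i_u,r_u)$, with integers $i_u\ge0$ and $0\le r_u\le d-3$. Each index has a *date* $t_u$ and two positions:
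$$t_u:=2i_u+r_u,\qquad a_u:=di_u+r_u,\qquad a_u^*:=dt_u-a_u=d(i_u+r_u)-r_u .$$
Both $u\mapsto a_u$ and $u\mapsto a_u^*$ are injective, with nonnegative values. Let $\mathcal D$ be the set of multiples of $20md^3$ in $[0,q/2]$. To digits $\xi_u\in\mathcal D^m$, associate
$$x:=\sum_u\xi_uq^{-a_u},\qquad y:=\sum_u\xi_uq^{-a_u^*},$$
$$\Psi:=\frac12\sum_u\|\xi_u\|^2q^{-dt_u}+\sum_{t_v<t_u}\xi_u^\top\xi_v\,q^{-a_u-a_v^*}.$$
These series converge absolutely and uniformly.

Let $\mathcal W$ be the set of numbers $w=\sum_{j\ge1}w_jq^{-j}$, with $w_j\in\{0,\dots,q-1\}$, such that $w_j=0$ whenever $j\equiv0,-1,-2\pmod d$. Then
$$q^{dt}\,\mathcal W\subset q^3\mathbb Z+[0,1]\quad\text{for every integer }t\ge0.\tag{10}$$

Let $K$ be the set of all points $(x,z)=(x,\Psi+w)$. It is compact, as a continuous image of a product of finite sets. Let $\mu$ be the distribution of this point when all the free digits are independent and uniform. To such a point we attach the hyperplane of slope $y$ through it.

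*The measure of balls.* Requiring $w$ to lie in a given interval of length $q^{-dN}$ leaves at most three choices for its first $dN$ digits. This event has probability at most $3q^{-(d-3)N}$. Likewise, a coordinate of $x$ lies in such an interval with probability at most $3|\mathcal D|^{-(d-2)N}$. The coordinates of $x$ are independent, and $w$ is independent of $(x,\Psi)$. A ball of radius $r$ thus has measure at most $Cr^{D}$, where
$$D=m\,\frac{d-2}{d}\,\frac{\ln|\mathcal D|}{\ln q}+\frac{d-3}{d}.$$
Taking $d$ and then $q$ large gives $D\ge p-\varepsilon$.

*The separation.* Let $(x',z')$ be a second point, whose associated quantities carry a prime. Put
$$Z:=z'-z-y^\top(x'-x)=U+w'-w,\qquad U:=\Psi'-\Psi-y^\top(x'-x).$$
We claim that
$$\|x'-x\|^2\le C|Z|.\tag{11}$$
This implies (5). Indeed, $y$ and $Z$ are bounded, so $|Z|$ is comparable to the distance from $(x',z')$ to the hyperplane. Moreover, $|z'-z|^2\le2Z^2+C\|x'-x\|^2\le C|Z|$.

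Let $\delta_u:=\xi_u'-\xi_u$. If all the $\delta_u$ vanish, (11) is trivial. Otherwise, let $t$ be the first date of a nonzero $\delta_u$, and let $V:=\sum_{t_u=t}\|\delta_u\|^2$. Then
$$(20md^3)^2\le V\le dmq^2 .$$
Expanding $U$ gives $U=\sum_{u,v}c_{uv}\,q^{-a_u-a_v^*}$, with the integer coefficients
$$c_{uv}=\begin{cases}\|\delta_u\|^2/2&\text{if }u=v,\\ \xi_u'^\top\delta_v&\text{if }t_v<t_u,\\ -\xi_v^\top\delta_u&\text{otherwise.}\end{cases}$$
Each coefficient contains an increment of date $\min(t_u,t_v)$. Only the pairs with $t_u\ge t$ and $t_v\ge t$ therefore contribute, and $|c_{uv}|\le mq^2$.

Set $\ell:=i_u+i_v+r_v$ and $e:=r_u-r_v$, so that $|e|\le d-3$. The positions were chosen to give the two identities
$$a_u+a_v^*=d\ell+e,\qquad t_u+t_v=2\ell+e.\tag{12}$$
The pair $(u,v)$ thus contributes $c_{uv}\,q^{d(t-\ell)-e}$ to $q^{dt}U$. For $j\ge0$, at most $(2j+d)d^2$ contributing pairs have $\ell=t+j$. Indeed, (12) leaves at most $2j+d$ values for $t_u$, and $(t_u,r_u,r_v)$ then determines the pair. There are five cases.

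- If $\ell<t$, the exponent is at least $3$. The contribution is a multiple of $q^3$.
- If $\ell=t$, then (12) forces $e\ge0$. When $e=0$, we have $t_u=t_v=t$ and $r_u=r_v$, so that $u=v$. These pairs contribute $V/2$ in total.
- If $\ell=t$ and $e=1$, then $\min(t_u,t_v)=t$. The contribution is at most $(mV)^{1/2}$ in absolute value.
- If $\ell=t$ and $e\ge2$, it is at most $m$ in absolute value.
- The pairs with $\ell>t$ contribute at most $\sum_{j\ge1}(2j+d)d^2m\,q^{-1-d(j-1)}$ in absolute value. This is at most $1$ for $q$ large.

It follows that $q^{dt}U\in q^3\mathbb Z+V/2+R$, where
$$|R|\le d^3\big((mV)^{1/2}+m\big)+1\le V/10 .$$
For $q$ large, $V/2+R$ lies in $[2,q^3-2]$. By (10), $q^{dt}Z\in q^3\mathbb Z+[1,q^3-1]$, and hence $|Z|\ge q^{-dt}$.

On the other hand, $t_u\ge t$ implies $a_u\ge d(t-d)/2$. Hence $\|x'-x\|\le Cq^{-dt/2}$, with $C$ depending only on $m$, $d$ and $q$. This proves (11). ∎

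### 5.3 Proofs of the main results

**Proof of Theorem 1 –** The procedure uses at most $n^2|\mathcal B|+n|\mathcal B|^2\le2n^2|\mathcal B|^2$ sets $I$ of admissible size. Those of Step 1 are determined by the covariates. Those of Step 2 lie in the second half of the sample, and are determined by the covariates and the responses of the first half. By Lemma 1, applied conditionally, with probability at least $\gamma$,
$$|\widehat Q_I(\theta)|\le\Delta_{|I|}\quad\text{for all these sets}.$$
We work on this event.

Let $b_*\in\mathcal B$ be nearest to $b_0$. For $x,x'\in\mathbb B_n$, condition (A1) and the choice of the mesh give
$$|\theta(x)-\theta(x')|\le L|b_*^\top(x-x')|^s+\tau' .$$
For every run $I$ along $b_*$ and every $x\in\mathbb B_n$, we thus have
$$|\widehat Q_I(0)-\theta(x)|\le|\widehat Q_I(\theta)|+\max_{i\in I}|\theta(X_i)-\theta(x)|\le r_{b_*,I}(x).$$
Hence $l_{b_*}\le\theta\le u_{b_*}$ on $\mathbb B_n$. In Step 2, whenever $|I|\ge k$,
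$$\widehat Q_I(u_{b_*})\le\widehat Q_I(\theta)\le\Delta_k\qquad\text{and}\qquad\widehat Q_I(l_{b_*})\ge\widehat Q_I(\theta)\ge-\Delta_k .$$
So $b_*$ is never discarded, and $\theta(x)\in\mathrm{CI}(x)$ for all $x$. ∎

**Proof of Theorem 2 –** Let $e_1$ be the first coordinate vector. Let $\mathcal X_0$ be the set of points $x_0$ that satisfy Proposition 1 and for which $P_X(N_{e_1}(x_0,h))=O(h)$. The second condition holds $P_X$-almost everywhere, by Lebesgue's differentiation theorem applied to the density of $e_1^\top X$. Part ii) follows from Lemma 2, with $h$ a small multiple of $\nu^{-1/(2s+1)}$.

For i), fix $x_0\in\mathcal X_0$ and $0<\varepsilon<\min(\eta,s)$. Put
$$h:=\nu^{-1/(2s+1)},\qquad\delta:=h^{1+\varepsilon},\qquad k:=\lfloor n\delta/14\rfloor .$$
By (2), $k/\ln n\to\infty$ and
$$\Delta_k\le C(\ln n)^{1/2}h^{s-\varepsilon/2}\to0.\tag{13}$$
So $k$ is admissible for $n$ large. We may also assume that $B(x_0,6p)\subset\mathbb B_n$. Consider the two following events.

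(a) For every $b\in\mathcal B$, every slab normal to $b$ whose intersection with $\mathbb B_n$ has probability at least $\delta$ contains at least $k$ retained observations of the first half.

(b) Every set $A(b,b',k)$ of probability larger than $\delta$ contains at least $k$ observations of the second half.

To study (a), cut $\mathbb B_n$ along $b$ into consecutive slices of probability $\delta/3$ and a smaller remainder. This is possible because $X$ has a density. Each slab in (a) contains a full slice. The expected number of observations in a slice is at least $2k$. The same holds for a set in (b), conditionally on the first half. By Chernoff's bound, (a) and (b) both hold outside an event of probability at most
$$(3|\mathcal B|/\delta+|\mathcal B|^2)\,e^{-k/4}\to0 .$$
This bound does not involve the conditional distribution of $Y$.

Assume (a) and (b), and put $r:=\Delta_k+\tau'+Lh^s$. Let $x$ be an $(h,\varepsilon)$-heavy point with $\|x-x_0\|\le4p$. By (a), the observations of the first half in $N_b(x,h)$ form a run of size at least $k$. Therefore
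$$u_b(x)-l_b(x)\le2r\quad\text{for all }b\in\mathcal B.\tag{14}$$

Now let $b,b'\in\widehat{\mathcal B}$. If $I$ is a nonempty set of observations in $A(b,b',k)$, then $\widehat Q_I(u_b)\ge\widehat Q_I(l_{b'})+3\Delta_k$. Had this set contained $k$ observations of the second half, Step 2 would have discarded $b$ or $b'$. By (b), the set
$$A:=A(b,b',k)\cup A(b',b,k)$$
has probability at most $2\delta$.

Take $a$ and $a'$ from Proposition 1 ii), and let $D:=u_{b'}-u_b$. At each of the points $x_0+a$, $x_0+a'$ and $x_0+a+a'$, inequality (14) gives
$$D\le l_{b'}+2r-u_b<3\Delta_k+2r\le5r .$$
By symmetry, $|D|\le5r$ at these three points. Consider the second difference
$$\square g:=g(x_0)-g(x_0+a)-g(x_0+a')+g(x_0+a+a').$$
By construction, $|u_b(x)-u_b(x')|\le L|b^\top(x-x')|^s$. Since $|b^\top a|\le h$, we get $|\square u_b|\le2Lh^s$. Since $|b'^\top a'|\le h$, we also get $|\square u_{b'}|\le2Lh^s$. Consequently,
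$$|D(x_0)|\le15r+4Lh^s\le19r .$$

The point $x_0$ is itself heavy, so (14) yields $u_{b'}(x_0)-l_b(x_0)\le21r$. This holds for all $b,b'\in\widehat{\mathcal B}$, so that $|\mathrm{CI}(x_0)|\le21r$. By (2) and (13), $21r\le21\tau+\nu^{-s/(2s+1)+\eta}$ for $n$ large. ∎

**Proof of Theorem 3 –** For i), take $P_X=\mu$ from Theorem 5, with $\varepsilon<\min\{1,\,p-t,\,(p+1)/2-\kappa\}$. By (6), each point of $K$ has a slab of probability at most $Ch^\kappa$. Apply Lemma 2 with $h$ a small multiple of $\nu^{-1/(2s+\kappa)}$.

For ii), take $K$ and $\mu$ from Theorem 5, with $\varepsilon$ small. By the differentiation of Lebesgue measure with respect to $\mu$, there are $x_*\in K$ and $c_2>0$ such that $\mu(B(x_*,r))\ge c_2r^p$ for all small $r$. Let $\beta:=\max(3,p/\varepsilon)$, and choose $r_0\in(0,1)$ with $2^\beta(2r_0)^{\beta-2}\le c_1/2$. Define the open set
$$\Omega:=\bigcup\big\{B(x,\|x-x_*\|^\beta);\ x\in K,\ 0<\|x-x_*\|\le r_0\big\}.$$

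For small $h$, put $r:=h^{1/\beta}$ and
$$K_r:=\{x\in K;\ r^{1+\varepsilon}\le\|x-x_*\|\le r\}.$$
Since $(1+\varepsilon)(p-\varepsilon)>p$, we have $\mu(K_r)\ge c_2r^p/2$. Let $\Omega_h\subset\Omega$ be the open neighborhood of $K_r$ of radius $h':=h^{1+\varepsilon}$. By Fubini's theorem,
$$\mu(K_r)\,h'^{\,p}\le C\int_{\Omega_h}\mu(B(x,h'))\,dx\le C\operatorname{vol}(\Omega_h)\,h'^{\,p-\varepsilon}.$$
Hence $\operatorname{vol}(\Omega_h)\ge h^{3\varepsilon}/C$.

Let $x_0\in\Omega_h$. Choose $x\in K_r$ within distance $h$ of $x_0$, and let $b$ be normal to $H_x$. The slab $N_b(x_0,h)$ lies within distance $2h$ of $H_x$. Suppose that it meets the ball of $\Omega$ centered at $x'\in K$, and put $R:=\|x'-x\|\le2r_0$. By (5),
$$c_1R^2\le2h+(r+R)^\beta\le(2+2^\beta)h+c_1R^2/2 .$$
So $R\le C\sqrt h$, and the radius of that ball is at most $Ch$. It follows that $\Omega\cap N_b(x_0,h)\subset B(x,C\sqrt h)$, and that
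$$P_X(N_b(x_0,h))\le Ch^{(p+1)/2}.$$

Lemma 2 thus applies at every point of $\Omega_h$, with $h$ a small multiple of $\nu^{-1/(2s+(p+1)/2)}$. The mean length is therefore at least $h^{s+3\varepsilon}/C$. It remains to choose $\varepsilon$ so small that
$$\frac{s+3\varepsilon}{2s+(p+1)/2}<\frac{s}{2s+\kappa}.$$
∎
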